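# A Minimax Theorem for Vector-Valued Functions without Ferro's Condition (H)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function on a product of compact convex sets, with values in a locally convex space ordered by a closed, pointed, convex cone $C$ with nonempty interior. Suppose that $f(x,\cdot)$ is quasi $C$-convex and that $-f(\cdot,y)$ is properly quasi $C$-convex. Without Ferro's domination hypothesis (H), we prove that

$$\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)\subset\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0)-C,$$

an inclusion that Ferro left open. In finite dimensions, the minimax and maximin sets are equal outside the edges of the sets $\operatorname{Min}_w f(s,Y_0)$. If $f(x,\cdot)$ is $C$-convex, we show also that the saddle values are dense in the minimax set, and we determine exactly which maximin values dominate a minimax value.

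**Key Words.** Minimax theorems, vector-valued optimization, cone saddle points, nonlinear scalarization.

## 1. Introduction

For a continuous, quasi concave-convex, real-valued function on a product of compact convex sets, the minimax and maximin values agree (Ref. 1). If $f:X_0\times Y_0\to V$ takes its values in a space ordered by a cone $C$, these two numbers are replaced by sets, such as

$$M=\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t),$$

$$N=\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}f(s,Y_0),\qquad N_w=\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0).$$

In Ref. 2, Theorem 3.1, Ferro proved that

$$N_w\subset M+C \tag{1}$$

when $f$ is continuous, $f(x,\cdot)$ is $C$-convex, $-f(\cdot,y)$ is properly quasi $C$-convex, and

$$\text{(H)}\qquad N_w\subset\operatorname{Min}_w f(x,Y_0)+C,\qquad\text{for every }x\in X_0.$$

He showed that (1) may fail without (H). He also asked for reasonable conditions that give (1) together with the reverse inclusion

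$$M\subset N_w-C. \tag{2}$$

In Refs. 3–6, other convexity hypotheses are considered and the theory is extended to set-valued mappings. In the results of this kind known to us, inclusions such as (1) and (2) rest on (H), on its mirror image, or on a similar domination assumption. In the setting of Ref. 2, the mirror image of (H) forces $M$ to be a single point. In Refs. 7 and 8, both inclusions are obtained, with weak inner extrema, for functions of special structure, such as the uniformly same-order functions. In Ref. 9, a cone saddle point is used to show that some minimax value lies below some maximin value.

Our purpose is to describe the relation between $M$, $N$, and $N_w$ when (H) is not assumed. Section 2 contains the tools. In Section 3, we keep Ferro's hypothesis on $f(\cdot,y)$ and require only that $f(x,\cdot)$ have convex level sets. Theorem 3.1 contains Ferro's theorem and shows that (2) always holds, which answers his question. It also gives the minimax equality

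$$M\setminus E=N\setminus E=N_w\setminus E,$$

where $E$ is formed by the edges of the sets $\operatorname{Min}_w f(x,Y_0)$; this part has content only if $\dim V<\infty$. For $C$-convex $f(x,\cdot)$ and $V$ of any dimension, Theorem 3.2 gives $M\subset\operatorname{cl}N$ and identifies the points of $N_w$ at which (1) is true. In Section 4, examples show the limits of these results, and we prove a statement without (H) for $C$-concave-convex functions with values in a finite-dimensional space.

Several of our tools are standard. The scalarizing function is that of Ref. 10. Vector saddle points are obtained from scalarized games in Refs. 11 and 12. The density argument is modeled on the Arrow–Barankin–Blackwell theorem (Ref. 13), and testing a vector against the values of scalarized games goes back to Ref. 14. Part (a) of Theorem 3.1 is implicit in Ref. 2 for $C$-convex $f(x,\cdot)$ (compare also Ref. 5), and we claim no novelty for it.

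## 2. Notation and Preliminary Results

Throughout, $V\ne\{0\}$ is a real locally convex Hausdorff space, and $C\subset V$ is a closed, pointed, convex cone with $\operatorname{int}C\neq\emptyset$. We write $u\le v$ if $v-u\in C$, and $u<_w v$ if $v-u\in\operatorname{int}C$. For $B\subset V$, we put

$$\operatorname{Min}B=\{v\in B: B\cap(v-C)=\{v\}\},\qquad \operatorname{Min}_wB=\{v\in B:B\cap(v-\operatorname{int}C)=\emptyset\}.$$

The sets $\operatorname{Max}B$ and $\operatorname{Max}_wB$ are defined symmetrically. Note that $\operatorname{Min}(B+C)=\operatorname{Min}B$.

Let $g$ be a $V$-valued function on a convex set, and write $y_t=ty_1+(1-t)y_2$. We call $g$:

- *$C$-convex*, if $g(y_t)\le tg(y_1)+(1-t)g(y_2)$ for all $y_1,y_2$ and $t\in[0,1]$;
- *properly quasi $C$-convex*, if for all such $y_1,y_2,t$ either $g(y_t)\le g(y_1)$ or $g(y_t)\le g(y_2)$;
- *quasi $C$-convex*, if $\{y:g(y)\le v\}$ is convex for every $v\in V$.

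Each of the first two properties implies the third. If $-g$ is properly quasi $C$-convex and $\psi:V\to R$ is nondecreasing, then $\psi\circ g$ is quasi concave.

From now on, $X_0$ and $Y_0$ are nonempty compact convex sets in Hausdorff topological vector spaces, and $f:X_0\times Y_0\to V$ is continuous. We quote two known results.

**Lemma 2.1.** (Ref. 2, Lemmas 2.1 and 2.3.)

(a) If $B\subset V$ is compact, then $B\subset\operatorname{Min}B+C$ and $B\subset\operatorname{Max}B-C$.

(b) If $-f(\cdot,y)$ is properly quasi $C$-convex for every $y$, then $\operatorname{Max}f(X_0,y)$ is a single point $\phi(y)$, and $\phi$ is continuous. By (a), $f(x,y)\le\phi(y)$ for all $x,y$.

**Lemma 2.2.** (Fan's form of the Nash theorem, Ref. 15.) Let $g_1,g_2:X_0\times Y_0\to R$ be continuous, with $g_1(\cdot,y)$ and $g_2(x,\cdot)$ quasi convex for all $x,y$. Then, there exists $(\bar x,\bar y)$ such that $\bar x$ minimizes $g_1(\cdot,\bar y)$ and $\bar y$ minimizes $g_2(\bar x,\cdot)$.

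For $g_1=-g_2$, this gives a saddle point of $g_2$.

Fix $e\in\operatorname{int}C$, and let

$$\xi(v)=\min\{t\in R:v\le te\}.$$

The function $\xi$ is finite, continuous, sublinear, and nondecreasing (see Ref. 10). Moreover,

$$\xi(v+te)=\xi(v)+t,\qquad \xi(v)\le0\iff v\le0,\qquad \xi(v)<0\iff v<_w0.$$

Since $C$ is pointed, $\|v\|=\max\{\xi(v),\xi(-v)\}$ is a continuous norm on $V$, for which $\xi$ is 1-Lipschitz.

The function

$$m(x,v)=\min_{y\in Y_0}\xi(f(x,y)-v)$$

is continuous on $X_0\times V$ and nonincreasing in $v$. We have $m(x,v)\le0$ if and only if $v\in f(x,Y_0)+C$, and $m(x,v)<0$ if and only if $v\in f(x,Y_0)+\operatorname{int}C$. The set

$$F(x)=\{v\in V:m(x,v)=0\}$$

is the boundary of $f(x,Y_0)+C$, and

$$v+m(x,v)e\in F(x),\qquad\text{for every }v\in V. \tag{3}$$

We write

$$\Gamma(x)=\operatorname{Min}_wf(x,Y_0)=f(x,Y_0)\cap F(x),\qquad G=\bigcup_{x\in X_0}\operatorname{Min}f(x,Y_0).$$

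Thus, $G\subset\Gamma(X_0)$, $N=\operatorname{Max}G$, and $N_w=\operatorname{Max}\Gamma(X_0)$. The graph of $\Gamma$ is a continuous image of the compact set $\{(x,y):m(x,f(x,y))=0\}$. Hence, this graph and $\Gamma(X_0)$ are compact, and $N_w\neq\emptyset$. Finally, let

$$A=\bigcap_{x\in X_0}\big(f(x,Y_0)+C\big)=\bigcap_{x\in X_0}\big(\Gamma(x)+C\big),$$

where the second equality follows from Lemma 2.1(a). Condition (H) says that $N_w\subset A$.

Let $v_0\in\Gamma(x_0)$. We call the pair $(x_0,v_0)$ *regular* if it has a neighborhood in $X_0\times V$ on which

$$v\in F(x)\quad\Longrightarrow\quad v\in\operatorname{Min}f(x,Y_0).$$

Otherwise, $v_0$ is an *edge point* of $\Gamma(x_0)$. We denote by $E$ the set of all edge points of all the sets $\Gamma(x)$, $x\in X_0$. If $V=R$, then $E$ is empty.

In the convex case, edge points can be recognized from the single set $f(x_0,Y_0)$. Let $\Lambda$ be the set of continuous linear functionals $\ell$ with $\ell\ge0$ on $C$ and $\ell(e)=1$, and let

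$$\Lambda_0=\{\ell\in\Lambda:\ell(c)=0\text{ for some }c\in C\setminus\{0\}\}.$$

**Lemma 2.3.** Let $f(x,\cdot)$ be $C$-convex for every $x\in X_0$.

(a) If $v\in F(x)$, there exists $\ell\in\Lambda$ such that $\ell(v)=\min_y\ell(f(x,y))$. If in addition $v\notin\operatorname{Min}f(x,Y_0)$, then $\ell\in\Lambda_0$.

(b) Let $\dim V<\infty$ and $v_0\in\Gamma(x_0)$. Then, $v_0$ is an edge point of $\Gamma(x_0)$ if and only if $\ell(v_0)=\min_y\ell(f(x_0,y))$ for some $\ell\in\Lambda_0$.

**Proof.** (a) The set $f(x,Y_0)+\operatorname{int}C$ is open and convex and does not contain $v$. Hence, there is a continuous linear $\ell\neq0$ with

$$\ell(v)<\ell(f(x,y))+\ell(c),\qquad\text{for all }y\in Y_0,\ c\in\operatorname{int}C.$$

It follows that $\ell\ge0$ on $C$ and $\ell(e)>0$, so we may take $\ell\in\Lambda$. It also follows that $\ell(v)\le\min_y\ell(f(x,y))$, and equality holds because $v\in f(x,Y_0)+C$. If $v\notin\operatorname{Min}f(x,Y_0)$, then $v=f(x,y)+c$ for some $y\in Y_0$ and $c\in C\setminus\{0\}$. This forces $\ell(c)=0$.

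(b) Suppose that such an $\ell$ exists, and take $c\in C\setminus\{0\}$ with $\ell(c)=0$. For $s>0$, the point $v_0+sc$ belongs to $f(x_0,Y_0)+C$. It does not belong to $f(x_0,Y_0)+\operatorname{int}C$, since $\ell>0$ on $\operatorname{int}C$. So it lies in $F(x_0)\setminus\operatorname{Min}f(x_0,Y_0)$. Letting $s\to0$, we see that $(x_0,v_0)$ is not regular.

Conversely, let $(x_i,v_i)\to(x_0,v_0)$ be a net with $v_i\in F(x_i)\setminus\operatorname{Min}f(x_i,Y_0)$. By (a), there exist $\ell_i\in\Lambda$ and $c_i\in C$ such that

$$\|c_i\|=1,\qquad\ell_i(c_i)=0,\qquad\ell_i(v_i)\le\ell_i(f(x_i,y))\quad\text{for all }y\in Y_0.$$

We have $|\ell_i(\cdot)|\le\|\cdot\|$ and $\dim V<\infty$, so a subnet of $(\ell_i,c_i)$ converges to some $(\ell,c)$. Then, $\ell\in\Lambda_0$ and $\ell(v_0)\le\ell(f(x_0,y))$ for all $y$. Since $v_0\in f(x_0,Y_0)$, the minimum equals $\ell(v_0)$. □

For $C=R^2_+$ and $C$-convex $f(x,\cdot)$, the edge points of $\Gamma(x)$ are therefore the points of $f(x,Y_0)$ at which one of the two coordinates is least.

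**Lemma 2.4.** Let $K\subset V$ be nonempty and compact. There exists a continuous, convex, nondecreasing $\rho:V\to R$ such that $\rho(u)<\rho(u')$ whenever $u,u'\in K$, $u\le u'$, and $u\ne u'$.

**Proof.** The set $K$ is compact for the norm $\|\cdot\|$, so it contains a norm-dense sequence $\{v_n\}$. The function

$$\rho(v)=\sum_{n\ge1}2^{-n}\xi(v-v_n)$$

is finite, 1-Lipschitz, convex, and nondecreasing. For $u,u'$ as in the statement, $\delta=\xi(u'-u)$ is positive. Choose $n$ with $\|u-v_n\|<\delta/2$. Then,

$$\xi(u-v_n)<\delta/2<\xi(u'-v_n),$$

and so $\rho(u)<\rho(u')$. □

## 3. Minimax Theorem

Condition (H) is not assumed in either of the theorems below.

**Theorem 3.1.** Let $X_0,Y_0$ be nonempty compact convex sets in Hausdorff topological vector spaces, and let $f:X_0\times Y_0\to V$ be continuous. Suppose that $f(x,\cdot)$ is quasi $C$-convex for every $x\in X_0$ and that $-f(\cdot,y)$ is properly quasi $C$-convex for every $y\in Y_0$. Then:

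(a) $M+C=A$. In particular, (1) holds if and only if (H) holds.

(b) $M\subset\Gamma(X_0)$, and consequently

$$\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)\subset\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_wf(s,Y_0)-C.$$

(c) $M\setminus E=N\setminus E=N_w\setminus E$.

**Proof.** Let $\phi$ be as in Lemma 2.1(b). We have $M=\operatorname{Min}\phi(Y_0)$ and

$$M+C=\phi(Y_0)+C\subset A.$$

Given $\alpha\in A$, apply Lemma 2.2 to

$$g_1(x,y)=\xi(\phi(y)-f(x,y)),\qquad g_2(x,y)=\xi(f(x,y)-\alpha).$$

These functions are continuous, and the hypotheses on $f$ give the required quasi convexity. Let $(\bar x,\bar y)$ be the resulting point.

The minimum of $g_1(\cdot,\bar y)$ is $0$. Hence $\phi(\bar y)\le f(\bar x,\bar y)$, and the two vectors are equal. Since $\bar y$ minimizes $g_2(\bar x,\cdot)$, no $y$ satisfies $f(\bar x,y)<_wf(\bar x,\bar y)$. Also, $g_2(\bar x,\bar y)=m(\bar x,\alpha)\le0$. Therefore,

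$$\phi(\bar y)\in\Gamma(\bar x)\qquad\text{and}\qquad\phi(\bar y)\le\alpha. \tag{4}$$

This proves (a). If $\alpha\in M$, then (4) gives $\alpha=\phi(\bar y)\in\Gamma(X_0)$. Since $\Gamma(X_0)$ is compact, it is contained in $N_w-C$, and (b) follows.

We show next that

$$A\cap G=M\cap N. \tag{5}$$

The right-hand side is clearly contained in the left-hand side. Let $v\in A\cap\operatorname{Min}f(x,Y_0)$. Then, $v$ is minimal in $f(x,Y_0)+C$, and hence in its subset $A$. By (a), $v\in M$. Now let $\gamma\in\operatorname{Min}f(x',Y_0)$ with $v\le\gamma$. Since $v\in A$, there exists $y$ with $f(x',y)\le v\le\gamma$, and the minimality of $\gamma$ gives $\gamma=v$. Thus, $v\in N$.

To prove (c), let

$$\alpha\in(M\cup N\cup N_w)\setminus E.$$

We must show that $\alpha$ belongs to all three sets. In every case $\alpha\in\Gamma(X_0)$, by (b) or by definition. Moreover,

$$\alpha+te\notin G,\qquad\text{for every }t>0. \tag{6}$$

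If $\alpha\in N\cup N_w$, this follows from maximality. If $\alpha\in M$, it holds because $\alpha\in A$, so that $\alpha+te\in f(x,Y_0)+\operatorname{int}C$ for every $x$.

Consider the sets

$$T=\{x\in X_0:\alpha\in\Gamma(x)\},\qquad S=\{x\in X_0:m(x,\alpha)\ge0\}.$$

The set $T$ is nonempty, closed, and contained in $S$. The set $S$ is convex, since it is the intersection over $y\in Y_0$ of the convex sets $\{x:\xi(f(x,y)-\alpha)\ge0\}$.

We claim that $T$ is open in $S$. Let $x_0\in T$. Since $\alpha\notin E$, the pair $(x_0,\alpha)$ is regular. As $x\to x_0$, we have $m(x,\alpha)\to m(x_0,\alpha)=0$. By (3) and regularity,

$$\alpha+m(x,\alpha)e\in\operatorname{Min}f(x,Y_0),\qquad\text{for all }x\text{ near }x_0. \tag{7}$$

If such an $x$ lies in $S$, then (6) forces $m(x,\alpha)=0$, and (7) gives $x\in T$. This proves the claim.

Since $S$ is connected, we obtain $T=S$. Hence $m(x,\alpha)\le0$ for every $x\in X_0$; that is, $\alpha\in A$. Taking $x=x_0$ in (7), we see that $\alpha\in G$. By (5), $\alpha\in M\cap N$.

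It remains to show that $\alpha\in N_w$. Suppose that $\alpha+c\in\Gamma(x)$, where $c\in C$ and $x\in X_0$. For $s\in[0,1]$,

$$0=m(x,\alpha+c)\le m(x,\alpha+sc)\le m(x,\alpha)\le0.$$

So $x\in S=T$ and $\alpha+sc\in F(x)$. The pair $(x,\alpha)$ is regular, and therefore $\alpha+sc\in\operatorname{Min}f(x,Y_0)$ for small $s>0$. Since $\alpha\in f(x,Y_0)$, this implies $c=0$. □

We now take $f(x,\cdot)$ to be $C$-convex, so that the hypotheses are those of Ref. 2, Theorem 3.1, with (H) deleted. A *saddle value* is a vector $f(x,y)$ that belongs to $\operatorname{Max}f(X_0,y)\cap\operatorname{Min}f(x,Y_0)$. For $\ell\in\Lambda$, let

$$\operatorname{val}(\ell)=\max_{x\in X_0}\min_{y\in Y_0}\ell(f(x,y)),$$

and put

$$W=\{v\in V:\ell(v)\ge\operatorname{val}(\ell)\text{ for all }\ell\in\Lambda_0\},$$

$$W^+=\{v\in V:\ell(v)>\operatorname{val}(\ell)\text{ for all }\ell\in\Lambda_0\}.$$

**Theorem 3.2.** Let $f$ be as in Theorem 3.1, and let $f(x,\cdot)$ be $C$-convex for every $x\in X_0$. Then:

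(a) $M\cap N$ is the set of saddle values, and it is dense in $M$. In particular,

$$\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)\subset\operatorname{cl}\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}f(s,Y_0).$$

(b) Given $\alpha\in N_w$, there exists $\beta\in M$ with $\beta\le\alpha$ if and only if $\alpha\in W$.

(c) $M\subset W$ and $M\cap W^+=N_w\cap W^+$.

**Proof.** (a) A saddle value lies in $\phi(Y_0)\cap G\subset A\cap G$, and hence in $M\cap N$ by (5). Conversely, if $v\in M\cap N$, then $v=\phi(y)$ and $v\in\operatorname{Min}f(x,Y_0)$ for suitable $x,y$. Since $f(x,y)\le\phi(y)$, we get $v=f(x,y)$, which is a saddle value.

Let $\beta=\phi(y_0)\in M$, and take $\rho$ from Lemma 2.4 with $K=f(X_0,Y_0)$. For $\varepsilon>0$, the function

$$\psi_\varepsilon(v)=\xi(v-\beta)+\varepsilon\rho(v)$$

is continuous, convex, and nondecreasing. So $\psi_\varepsilon\circ f$ is convex in $y$ and quasi concave in $x$. By Lemma 2.2, it has a saddle point $(x_\varepsilon,y_\varepsilon)$. Since $\psi_\varepsilon$ is strictly increasing on $K$, the vector $v_\varepsilon=f(x_\varepsilon,y_\varepsilon)$ is a saddle value of $f$. Moreover,

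$$\psi_\varepsilon(v_\varepsilon)\le\psi_\varepsilon(f(x_\varepsilon,y_0))\le\psi_\varepsilon(\beta),$$

which gives

$$\xi(v_\varepsilon-\beta)\le\varepsilon\big(\rho(\beta)-\min_K\rho\big).$$

The points $v_\varepsilon$ lie in the compact set $\phi(Y_0)$, so they have a cluster point $v\in\phi(Y_0)$ as $\varepsilon\to0$. The last inequality yields $v\le\beta$, and so $v=\beta$ by minimality.

(b) By the definitions, $A\subset W$. Since $M+C=A$, this gives the necessity, and also $M\subset W$.

Suppose that $\alpha\in N_w\setminus A$. Then, $t=m(x,\alpha)>0$ for some $x$. The point $\alpha+te$ lies in $F(x)$ by (3), and it does not lie in $\operatorname{Min}f(x,Y_0)$, because $\alpha$ is maximal in $\Gamma(X_0)$. Lemma 2.3(a) gives $\ell\in\Lambda_0$ with

$$\ell(\alpha)+t=\min_y\ell(f(x,y))\le\operatorname{val}(\ell).$$

Thus, $\alpha\notin W$.

(c) By Lemma 2.3(a),

$$F(x)\cap W^+\subset\operatorname{Min}f(x,Y_0),\qquad\text{for every }x\in X_0. \tag{8}$$

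Let $\alpha\in N_w\cap W^+$. Then, $\alpha\in A$ by (b) and $\alpha\in G$ by (8). So $\alpha\in M$ by (5).

Conversely, let $\beta\in M\cap W^+$. By Theorem 3.1(b), there exists $\alpha\in N_w$ with $\beta\le\alpha$. Since $W^++C\subset W^+$, we have $\alpha\in N_w\cap W^+$, and hence $\alpha\in M$ by what was just proved. Comparable points of $M$ coincide, so $\beta=\alpha\in N_w$. □

For $V=R$, both $E$ and $\Lambda_0$ are empty, and part (c) of either theorem is the scalar minimax equality. In finite dimensions, Theorem 3.2(c) has a geometric form.

**Corollary 3.1.** Let $f$ be as in Theorem 3.2, and let $\dim V<\infty$.

(a) $N_w\cap W^+$ is the interior of $M$ relative to the boundary of $M+C$.

(b) Let $V=R^2$, $C=R_+^2$, and $w_i=\max_x\min_yf_i(x,y)$ for $i=1,2$. A point $\alpha\in N_w$ dominates a point of $M$ if and only if $(w_1,w_2)\le\alpha$. Moreover, $M\setminus N_w$ has at most two points.

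**Proof.** (a) By Lemma 2.2, $\operatorname{val}(\ell)=\min_y\ell(\phi(y))$ for every $\ell\in\Lambda$. The function $\phi$ is $C$-convex, being the pointwise greatest value of the $C$-convex functions $f(x,\cdot)$. Apply Lemma 2.3(b) to the function $(x,y)\mapsto\phi(y)$. It shows that $\beta\in M$ is interior to $M$, relative to the boundary of $\phi(Y_0)+C=M+C$, exactly when $\beta\in W^+$. Theorem 3.2(c) gives the result.

(b) Take $e=(1,1)$ and put $w=(w_1,w_2)$. The set $\Lambda_0$ consists of the two coordinate functionals, so $W=w+C$ and $W^+=w+\operatorname{int}C$. The first assertion is Theorem 3.2(b). By Theorem 3.2(c), $M\setminus N_w\subset W\setminus W^+$. The latter set is the union of two totally ordered half-lines, each of which contains at most one point of $M$. □

## 4. Condition (H) and Remarks

By Theorem 3.1, the hypotheses of Ferro's theorem already give both (1) and (2). Condition (H) is necessary for the first inclusion and plays no role in the second. If, in Theorem 3.2, one assumes the analogue $N\subset A$ of (H), then (5) and density give $N\subset M\subset\operatorname{cl}N$, and so

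$$\operatorname{cl}\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}f(s,Y_0)=\operatorname{cl}\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t).$$

The sets in part (c) of the two theorems can be empty, as happens when $Y_0$ is a point and $C=R^2_+$. Moreover, regularity places an open piece of $F(x)$, which is homeomorphic to a closed hyperplane, inside a compact set. Thus, regular pairs occur only if $\dim V<\infty$.

In the examples, $V=R^2$ and $C=R^2_+$. In the first, (H) fails, while the minimax equality holds along a whole arc.

**Example 4.1.** Let $X_0=[0,1]$, $Y_0=[0,2]$, and

$$f(x,y)=(x-2y,\ y^2-2xy+4x).$$

The function $f(x,\cdot)$ is $C$-convex, and $f(\cdot,y)$ is affine and nondecreasing. So both theorems apply, with $\phi(y)=f(1,y)$. We have

$$\Gamma(x)=\operatorname{Min}f(x,Y_0)=\{f(x,y):x\le y\le2\},$$

with edge points $f(x,x)=(-x,4x-x^2)$ and $f(x,2)$. Every point $f(x,y)\in\Gamma(x)$ lies below $f(\min\{y,1\},y)\in\Gamma(X_0)$, and the latter points are pairwise incomparable. Hence,

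$$M=\{f(1,y):1\le y\le2\},\qquad N=N_w=M\cup\{f(x,x):0\le x<1\}.$$

Here $w=(-3,3)$, and the common set in part (c) of both theorems is $\{f(1,y):1<y<2\}$. Inclusion (1) fails exactly at the edge points $f(x,x)$ with $x<1$.

This $f$ is also $C$-concave in $x$; that is, $-f(\cdot,y)$ is $C$-convex. Every point of $\bigcup_t\operatorname{Max}_wf(X_0,t)$ has second coordinate at least 3, whereas $(0,0)\in N$. Consequently, (2) fails for the $C$-concave-convex function $(y,x)\mapsto-f(x,y)$ on $Y_0\times X_0$. So the proper quasi $C$-convexity in Theorem 3.1(b) cannot be replaced by $C$-convexity.

**Example 4.2.** Let $X_0=Y_0=[0,1]$ and

$$f(x,y)=(-y,\ 2xy-x^2).$$

Theorem 3.2 applies, with $\phi(y)=(-y,y^2)$. The set $\operatorname{Min}f(x,Y_0)$ equals $f(x,Y_0)$ for $x>0$ and $\{(-1,0)\}$ for $x=0$. Therefore,

$$M=N_w=\phi(Y_0),\qquad N=M\setminus\{(0,0)\},$$

and no point of $G$ dominates $(0,0)$. Thus, even under (H), the closure cannot be omitted from Theorem 3.2(a), and $N_w$ cannot be replaced by $N$ in (2).

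**Example 4.3.** Let $X_0=[0,1]$, $Y_0=[-1,1]$, and

$$f(x,y)=(-xy,0),\quad\text{if }y\ge0,\qquad f(x,y)=(0,(1-x)y),\quad\text{if }y\le0.$$

Both coordinates are monotone in $y$, and each $f(\cdot,y)$ is monotone for the ordering of $V$. So Theorem 3.1 applies, and $M=\{(0,0)\}$. Every set $f(x,Y_0)$ contains a nonzero point of $-C$, so $M\cap N=\emptyset$. Hence, quasi $C$-convexity is not enough for Theorem 3.2(a).

In Ref. 2, Ferro also proposed to study the case in which both $f(x,\cdot)$ and $-f(\cdot,y)$ are $C$-convex. Example 4.1 shows that (H) cannot simply be deleted there. Our last result shows that, in finite dimensions, it is not needed at regular points.

**Proposition 4.1.** Let $\dim V<\infty$, and let $f(x,\cdot)$ and $-f(\cdot,y)$ be $C$-convex for all $x\in X_0$, $y\in Y_0$. Let $\alpha\in N_w\cap\Gamma(x_0)$, and suppose that $(x_0,\alpha)$ is regular. Then, there exists $y_0\in Y_0$ such that

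$$\alpha=f(x_0,y_0)\in\operatorname{Max}f(X_0,y_0)\cap\operatorname{Min}f(x_0,Y_0).$$

In particular,

$$\alpha\in\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}_wf(X_0,t)+C.$$

**Proof.** Relation (7) uses only (3) and regularity, so it holds here. Since $\alpha$ is maximal in $\Gamma(X_0)$, it gives $m(x,\alpha)\le0$ for all $x$ near $x_0$. By Lemma 2.3, there exists $\ell\in\Lambda\setminus\Lambda_0$ with

$$\ell(\alpha)=\min_y\ell(f(x_0,y)).$$

The set $Y_1=\{y\in Y_0:f(x_0,y)\le\alpha\}$ is nonempty, compact, and convex. Since $\alpha\in\operatorname{Min}f(x_0,Y_0)$, we have $f(x_0,\cdot)=\alpha$ on $Y_1$.

Fix $x\in X_0$, and let $x_s=(1-s)x_0+sx$. For small $s>0$, there exists $y_s\in Y_0$ with $f(x_s,y_s)\le\alpha$. By concavity,

$$\ell(\alpha)\ge(1-s)\ell(f(x_0,y_s))+s\,\ell(f(x,y_s))\ge(1-s)\ell(\alpha)+s\,\ell(f(x,y_s)).$$

So $\ell(f(x,y_s))\le\ell(\alpha)$. A cluster point of $y_s$ as $s\to0$ lies in $Y_1$ and satisfies the same inequality. Therefore,

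$$\min_{y\in Y_1}\ell(f(x,y))\le\ell(\alpha),\qquad\text{for every }x\in X_0.$$

By Lemma 2.2, $\ell\circ f$ has a saddle point $(\bar x,y_0)$ on $X_0\times Y_1$. Then,

$$\ell(f(x,y_0))\le\min_{y\in Y_1}\ell(f(\bar x,y))\le\ell(\alpha),\qquad\text{for every }x\in X_0.$$

Since $\alpha=f(x_0,y_0)$ and $\ell>0$ on $C\setminus\{0\}$, it follows that $\alpha\in\operatorname{Max}f(X_0,y_0)$. Finally, $\bigcup_t\operatorname{Max}_wf(X_0,t)$ is compact, for the same reason as $\Gamma(X_0)$, and Lemma 2.1(a) gives the last assertion. □
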